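# The Noise Tolerance of Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial neural networks (Π-Nets) have been observed to retain high frequencies under random parameter perturbations that erase them from standard networks. We determine how large this advantage can be. For two-layer Π-Nets of degree $p$ on $d$-dimensional inputs, we find, up to constants and over all widths, the largest noise level at which every signal of frequency $k$ can be retained. It is $k^{-(d+3)/4}$ for the standard network $p=1$, it is $k^{-(d+1-p)/(2p+2)}$ for $2\le p\le d$, and it is constant for $p\ge d+1$. We then show that depth is a poor substitute for multiplication. Under small constant noise, the least error of a depth-$L$ ReLU network of polynomial width on a high-frequency periodic signal tends to the error of quantizing the signal to exactly $L-2$ levels. One multiplicative layer removes this floor.

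## 1 Introduction

High frequencies are fragile in neural networks. Rahaman et al. [1] fitted ReLU networks to sums of sinusoids, perturbed the parameters in a random direction, and saw the high frequencies disappear first.

Choraria et al. [2] repeated this experiment with Π-Nets [3], which combine branches through Hadamard products. The high frequencies survived much larger perturbations, and further multiplicative layers helped further. They left the cause as a hypothesis. Their experiments do not tell whether the gain is a constant factor or grows with frequency, where it stops, or whether better weights would let a deep ReLU network catch up.

We answer these questions by optimizing over all parameter values, so our lower bounds apply to every training algorithm. Our contributions are:

1. We determine the noise tolerance of two-layer Π-Nets for every degree and dimension, with no restriction on width and no logarithmic loss (Theorem 1). Each additional factor improves the exponent up to degree $d+1$, where the dependence on frequency vanishes.
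2. We determine the limiting error of deep ReLU networks under parameter noise (Theorem 2). At high frequency, each additional layer is worth exactly one additional output level.

## 2 Related Work

**Spectral bias:** Rahaman et al. [1] support their experiment with an estimate of the volume of parameters that express high frequencies. Such an estimate does not identify the most robust representation of a given signal. Choraria et al. [2] and Wu et al. [4] analyze Π-Nets through the neural tangent kernel (NTK). We know of no earlier bound on the frequency dependence of the noise tolerance of Π-Nets, and of no earlier form of the quantization law.

**Flat minima:** The closest theory concerns two-layer ReLU networks, for which the curvature of the loss controls a weighted variation norm [5, 6, 7]. The exponent $(d+3)/2$ is familiar from that norm [8], and our case $p=1$ is what these works suggest. For $p\ge2$, curvature does not give the answer. Splitting each unit into $n$ copies, with parameters scaled by $n^{-1/(p+1)}$, preserves the function and multiplies the units' squared parameter gradient by $n^{(1-p)/(p+1)}\to0$. The noise must therefore be treated without linearization.

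**Imprecise computation:** Approximation with rounded weights is studied in [9, 10]. There, zero weights stay zero, whereas isotropic noise affects every connection. Maass and Orponen [11] showed that noise reduces recurrent analog computation to finite-state computation. Theorem 2 is similar in spirit, but allows unbounded activations and counts the surviving states exactly.

## 3 Analysis of Networks under Parameter Noise

We first define the models and then state the results. All proofs are in the Appendix.

**Notation:** Let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $|\cdot|$ for the Euclidean norm and $\sigma$ for the ReLU. For a vector $x$, put $\bar x=(x,1)$ and $\rho(x)=|\bar x|$. The standard normal density and distribution function are $\varphi$ and $\Phi$. A tilde marks a quantity computed with perturbed parameters.

### 3.1 Formulation

A two-layer Π-Net of degree $p$ and width $m$ is

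$$f_\theta(x)=b+\sum_{i=1}^m a_i\prod_{j=1}^p\sigma(\langle w_{ij},\bar x\rangle).\tag{1}$$

The case $p=1$ is the standard network. Up to biases and scaling, $p=2$ is the model analyzed in [2], and general $p$ is that of [4].

For a target $y$, the risk at noise level $s>0$ is

$$R_s(\theta;y)=\mathbb E\,\|f_{\theta+s\xi}-y\|^2,\qquad \xi\sim N(0,I).$$

All weights and biases are perturbed.

**Remark 1** The experiments in [1, 2] use a random perturbation of length $\delta$. With $P$ parameters, this corresponds to $s=\delta/\sqrt P$. We fix the noise per parameter because otherwise inactive neurons would dilute it for free. As in those experiments, the input domain is flat. Our models have no fixed output multiplier and no normalization layers.

### 3.2 The effect of degree

The signals of frequency at most $k$ form the class

$$\mathcal F_k=\{y\in H^1(\Omega):\ \|y\|\le1,\ \|\nabla y\|\le k\}.$$

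It contains the *zone plate* $z_k(x)=\cos\big(k|x|^2/(2\sqrt d)\big)$, a standard test image, for which $\|z_k\|^2\to1/2$. Define

$$\gamma=\begin{cases}(d+3)/2,&p=1,\\ \max(d+1-p,\,0)/2,&p\ge2.\end{cases}$$

**Theorem 1.** *Fix $d,p\ge1$ and $\varepsilon\in(0,1/2)$. There are $c,C>0$, depending only on $d,p,\varepsilon$, such that the following hold for all $k\ge C$.*

*(a) If $s\ge Ck^{-\gamma/(p+1)}$, every network (1), of any width, has $R_s(\theta;z_k)\ge\frac12-\varepsilon$.*

*(b) If $s\le ck^{-\gamma/(p+1)}$, then for every $y\in\mathcal F_k$ some network (1) of width at most $Ck^d$ has $R_s(\theta;y)\le\varepsilon$.*

Thus a constant factor in $s$ separates accurate representation from doing essentially no better than the zero function. In low dimensions the critical noise levels are:

| | $p=1$ | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $d=1$ | $k^{-1}$ | $1$ | $1$ | $1$ |
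| $d=2$ | $k^{-5/4}$ | $k^{-1/6}$ | $1$ | $1$ |
| $d=3$ | $k^{-3/2}$ | $k^{-1/3}$ | $k^{-1/8}$ | $1$ |

The main step in (a) is that, for $p\le d$, the variance of a unit is at least a constant times $s^{p+1}$ times its expected mass in the interior of $\Omega$. A unit cannot be localized in more than $p-1$ directions, so matching the zone plate needs total mass of order $k^\gamma$. The units' signals cancel, but their variances add. For (b), products of ReLUs confine both the signal and the noise of a unit to a thin tube.

**Remark 2** Choraria et al. relate robustness to an enlarged kernel space, through the eigenvalue bound $\Omega(k^{-d/2-2})$ on $\mathbb S^d$. That bound cannot hold for $d\ge4$, since multiplicities of order $k^{d-1}$ would make the trace infinite. The theorem of Bietti and Bach [12] gives their kernel the usual decay $k^{-d-1}$. Theorem 1, which uses neither fact, shows that the robustness advantage is nevertheless real and polynomially large.

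### 3.3 The effect of depth

Now let $d=1$, as in the experiments. A ReLU network of depth $L$ and width $m$ is

$$h_0=x,\qquad h_\ell=\sigma(W_\ell\bar h_{\ell-1})\quad(1\le\ell<L),\qquad f_\theta(x)=W_L\bar h_{L-1},\tag{2}$$

with at most $m$ neurons per layer. Let $g$ be Lipschitz and 1-periodic with $|g|\le1$, and put $y_k(x)=g(kx)$ for integers $k\ge2$. The error of the best $n$-level quantizer of $g$ is

$$Q_n=\min_{\nu_1,\dots,\nu_n}\int_0^1\min_j\,(g(x)-\nu_j)^2\,dx.$$

**Theorem 2.** *Let $L\ge3$ and $\varepsilon\in(0,1)$. There are positive constants $C=C(\varepsilon)$, $c=c(g,L,\varepsilon)$ and $C'=C'(g,L,\varepsilon)$ such that the following hold.*

*(a) If $s\ge CL\sqrt{\log 2m}\;k^{-1/L}$, every network (2) has $R_s(\theta;y_k)\ge Q_{L-2}-\varepsilon$.*

*(b) If $s\le c$, some network (2) of width at most $C'k$ has $R_s(\theta;y_k)\le Q_{L-2}+\varepsilon$.*

*(c) If $s\le c\,k^{-3/(2L)}/\sqrt{\log k}$, some network (2) of width at most $C'k$ has $R_s(\theta;y_k)\le\varepsilon$.*

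The idea of (a) is as follows. To resolve one period, the first layer must have large activations. These amplify the noise in the next layer, which is then either large again or exactly zero. An input that keeps every hidden layer large produces a useless output. An input that reaches zero is remembered only through the layer at which this happened, and there are $L-2$ possible layers. The construction in (b) uses each of them once.

## 4 Consequences for Sinusoids

Let $\mathcal R(k,s)$ be the infimum of $R_s(\theta;y_k)$ over networks of a given type with width at most $k^2$. Since $y_k\in\mathcal F_{O(k)}$, Theorems 1(b), 2(a) and 2(b) give the following.

**Corollary 1.** *With the inner limit read as either $\liminf$ or $\limsup$,*

$$\lim_{s\to0}\ \lim_{k\to\infty}\mathcal R(k,s)=\begin{cases}Q_{L-2}&\text{for ReLU networks of depth }L\ge3,\\ 0&\text{for two-layer }\Pi\text{-Nets of degree }2.\end{cases}$$

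For $g(x)=\sin2\pi x$ we have $Q_1=1/2$, so in this limit a depth-three network retains nothing. The values of $g$ have density at least $1/\pi$ on $[-1,1]$. Comparison with the uniform quantizer gives

$$\frac{2}{3\pi n^2}\le Q_n\le\frac1{n^2}.$$

A ReLU network therefore needs depth $\Theta(\varepsilon^{-1/2})$ to reach limiting error $\varepsilon$, while one multiplicative layer suffices for every $\varepsilon$.

## 5 Discussion

Multiplicative interactions improve the noise tolerance of high frequencies by a power of the frequency, and Theorem 1 gives the exact limit of this improvement for two-layer networks. Theorem 2 shows that no fixed depth reproduces it at polynomial width.

Two questions remain open. We determine the height of the error floor of deep networks exactly, but we locate its onset only between $k^{-3/(2L)}$ and $k^{-1/L}$, up to logarithms. We also do not show that gradient descent finds the robust parameters that we construct.

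# Appendix

## A Proof of Theorem 1(a): Erasing the Zone Plate

Write the units of (1) as $u_i=a_i\phi_i$, and let $F=\mathbb E\tilde f$. The perturbed units are independent, so

$$R_s(\theta;y)=\|F-y\|^2+s^2+\sum_i\int_\Omega\operatorname{Var}\tilde u_i(x)\,dx.\tag{3}$$

If $p\ge d+1$, then $\gamma=0$ and the term $s^2$ proves the claim. Assume from now on that $p\le d$. Fix $\delta\in(0,1/4)$, put $U=[\delta,1-\delta]^d$, and let $\chi$ be a smooth function supported in $[2\delta,1-2\delta]^d$. Constants in this section may depend on $d,\delta,\chi$.

**Lemma 1.** *Every unit $u=a\phi$ satisfies*
$$\int_\Omega\operatorname{Var}\tilde u\ \ge\ c\,s^{p+1}|a|\int_U\mathbb E\tilde\phi.$$

*Proof.* By homogeneity we may take $s=1$. Let $Z_j(x)=\sigma(\langle\tilde w_j,\bar x\rangle)$ and $Y_j=\min(Z_j,1)$. For fixed $x$, the $Z_j$ are independent and have the form $\sigma(\mu+\rho\xi)$ with $\rho\ge1$.

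We claim that $\operatorname{Var}Z_j\ge\mathbb EY_j^2/14$. If $\mu\le0$, then $\mathbb P(Z_j>0)\le1/2$, and Cauchy–Schwarz gives $\operatorname{Var}Z_j\ge\mathbb EZ_j^2/2$. If $\mu>0$, comparison with an independent copy gives
$$\operatorname{Var}Z_j\ge\mathbb P(Z_j\le\mu)\,\mathbb P(Z_j\ge\mu+1)\ge1/14.$$

Now $\operatorname{Var}\tilde u=\mathbb E\tilde\phi^2+a^2\operatorname{Var}\tilde\phi$ and $\operatorname{Var}\tilde\phi\ge\operatorname{Var}(Z_1)\prod_{j\ge2}\mathbb EZ_j^2$. By the arithmetic–geometric mean inequality,

$$\operatorname{Var}\tilde u\ \ge\ \mathbb E\Big[\Big(Z_1^2+\frac{a^2Y_1^2}{14}\Big)\prod_{j\ge2}Z_j^2\Big]\ \ge\ \frac{|a|}2\,\mathbb E\Big[\tilde\phi\prod_jY_j\Big].\tag{4}$$

We remove the factors $Y_j$ by a translation. Let $W$ be the $p\times d$ matrix of perturbed slopes and $\varsigma$ its $p$-th singular value. Put $t=\delta\varsigma/\sqrt p$. There is a vector $v$ with $|v|\le\delta$ and $Wv=(t,\dots,t)$. Wherever $\tilde\phi(x)>0$, we have $Z_j(x+v)=Z_j(x)+t$ for all $j$. Since $U+v\subset\Omega$,

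$$\int_\Omega\tilde\phi\prod_jY_j\ \ge\ \min(t,1)^p\int_U\tilde\phi.\tag{5}$$

It remains to show that $\mathbb E[\min(t,1)^p\tilde\phi(x)]\ge c\,\mathbb E\tilde\phi(x)$ for each $x$. Condition on the $p$ preactivations at $x$, which determine $\tilde\phi(x)$. The rows of $W$ remain independent Gaussians, with covariance $I-xx^\top/\rho^2\succeq I/(d+1)$.

We use the distance argument of smoothed analysis [13]. Because $p\le d$, any $p-1$ rows have a common unit normal. The remaining row therefore lies within $\tau$ of their span with probability at most $\tau\sqrt{d+1}$. Take $\tau=1/(2p\sqrt{d+1})$. With conditional probability at least $1/2$, all $p$ of these distances exceed $\tau$. In that case $|W^\top e|\ge\tau\max_j|e_j|$ for every $e\in\mathbb R^p$, so $\varsigma\ge\tau/\sqrt p$ and $t\ge\delta\tau/p$. Together with (4) and (5), this proves the lemma. ∎

**Lemma 2.** *If $\phi$ is a product of $p$ ReLUs of affine functions and $\kappa\ge1$, then*
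$$\Big|\int\phi\,\chi\,e^{i\kappa|x|^2}dx\Big|\le C\kappa^{-\gamma}\int_U\phi.$$

*Proof.* Let $q=d+1-p$. Rotate about the origin to coordinates $(u,z)\in\mathbb R^q\times\mathbb R^{p-1}$ in which the first $p-1$ factors depend only on $z$, and the last only on $(u_1,z)$. It suffices to prove the inequality on each slice of fixed $z$, with $\phi$ replaced by $\psi(u)=\sigma(\alpha u_1+\beta)$.

We may assume that $\psi(u^0)>0$ at some point $u^0$ in the support of $\chi(\cdot,z)$. Put $A=\psi(u^0)+|\alpha|$. The slice of $U$ contains the ball of radius $\delta$ about $u^0$, so the integral of $\psi$ over that slice is at least $cA$. On the support, $\psi$ and $\partial_1\psi$ are bounded by $CA$. As a function of $u_1$, $\psi$ has second derivative a measure of mass at most $A$.

The Fresnel primitive $\int_0^ve^{i\kappa t^2}dt$ is bounded by $C\kappa^{-1/2}$. One integration by parts against it in each of $u_1,\dots,u_q$ bounds the slice integral by $CA\kappa^{-q/2}$. This settles $p\ge2$.

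For $p=1$, write $u=(u_1,u')$ and note that $|u|\ge2\delta$ on the support. Split $\chi=\chi_1+\chi_2$ by a smooth cutoff in $u_1$, so that $|u_1|\ge\delta/2$ on the support of $\chi_1$ and $|u_1|\le\delta$ on that of $\chi_2$.

On the support of $\chi_2$ we have $|u'|\ge\delta$, and $\chi_2=0$ if $d=1$. Repeated integration by parts with $(2i\kappa|u'|^2)^{-1}u'\cdot\nabla_{u'}$ gains any power of $\kappa$ without differentiating $\psi$.

For $\chi_1$, integrate by parts twice with $(2i\kappa u_1)^{-1}\partial_1$, and use the Fresnel primitive in the other variables. The result is at most $CA\kappa^{-2-(d-1)/2}=CA\kappa^{-\gamma}$. ∎

**Conclusion.** Choose $\delta$ and $\chi$ so that $0\le\chi\le1$ and $\int\chi\ge1-\varepsilon/2$. Lemma 2 with $\phi=1$ gives $\int\chi z_k^2\ge(1-\varepsilon)/2$ for large $k$.

Suppose that $R_s(\theta;z_k)<1/2-\varepsilon$. By (3), we have $s<1$, $\|F\|\le2$ and
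$$2\int\chi z_kF\ \ge\ \int\chi z_k^2-\|F-z_k\|^2\ \ge\ \varepsilon/2.$$
By (3) and Lemma 1, the total mass $M=\sum_i|a_i|\int_U\mathbb E\tilde\phi_i$ is at most $Cs^{-(p+1)}$. Since $F=b+\sum_ia_i\mathbb E\tilde\phi_i$, we also have $|b|\operatorname{vol}(U)\le2+M$. Applying Lemma 2 to the constant function and to each realization of each $\tilde\phi_i$ gives
$$\varepsilon/4\ \le\ Ck^{-\gamma}\big(|b|\operatorname{vol}(U)+M\big)\ \le\ Ck^{-\gamma}s^{-(p+1)}.$$
This contradicts the hypothesis on $s$ when its constant is large enough. ∎

## B Proof of Theorem 1(b): Constructing Robust Π-Nets

Put $r=1$ if $p=1$, and $r=\min(p-1,d)$ otherwise. Let $\beta\in(0,1)$. Constants $C_0$ depend only on $d,p$, while other constants may also depend on $\beta$. We construct a network of risk at most $C_0\beta^2$, which suffices.

**Step 1: Reduction to functions of $r$ variables.** Even reflection gives $y=\sum_{n\in\mathbb Z^d}\hat y_ne^{i\pi n\cdot x}$, with $\sum|\hat y_n|^2\le1$ and $\sum\pi^2|n|^2|\hat y_n|^2\le k^2$. Discarding the terms with $|n|>k/\beta$ changes $y$ by at most $\beta$ in norm. All sums below run over the remaining $n$.

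Let $\mathcal E$ consist of the subspaces $\operatorname{span}(e_1,\dots,e_{r-1},v)$, where $v$ ranges over a $\beta^2/(\pi k)$-net of the unit sphere in the last $d-r+1$ coordinates. We can take $|\mathcal E|\le Ck^{d-r}$. Each $\pi n$ lies within $\beta$ of its orthogonal projection $\omega_n$ onto some $E(n)\in\mathcal E$.

Following Duffin and Eachus [14], expand $e^{i(\omega_n-\pi n)\cdot x}-1$ in monomials of $x$, and apply Parseval's identity on $[-1,1]^d$ to each term. For every coefficient vector $b$, this gives

$$\Big\|\sum b_n(e^{i\omega_n\cdot x}-e^{i\pi n\cdot x})\Big\|\le2^{d/2}(e^{d\beta}-1)|b|,\qquad\Big\|\sum b_ne^{i\omega_n\cdot x}\Big\|\le C_0|b|.\tag{6}$$

The second bound holds on every translate of $\Omega$, since translation only changes the phases of the $b_n$.

Let $y_E=\operatorname{Re}\sum_{E(n)=E}\hat y_ne^{i\omega_n\cdot x}$. Then $\|y-\sum_Ey_E\|\le C_0\beta$. Let $D_E$ be the ball of radius $\sqrt d+1$ about the origin in $E$. Since $y_E$ is constant along $E^\perp$, (6) and Cauchy–Schwarz give

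$$\sum_E\int_{D_E}|y_E|\ \le\ C_0|\mathcal E|^{1/2}\ \le\ S:=Ck^{(d-r)/2}.\tag{7}$$

**Step 2: Bumps.** For $p\ge2$, let $v_1,\dots,v_{r+1}\in E$ be the unit vertices of a regular simplex centered at the origin, and set any remaining $v_j$ to zero. For $z\in E$, define
$$K(z)=\prod_{j=1}^p\sigma(1+v_j\cdot z).$$
For $p=1$, identify $E$ with $\mathbb R$ and let $K(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. In both cases $K$ is nonnegative and compactly supported, with integral $V>0$.

Let $\tilde K_\tau$ result from adding independent $N(0,\tau^2)$ variables to the arguments of the ReLUs, and put $K_\tau=\mathbb E\tilde K_\tau$. For $0\le\tau\le1$,

$$|K_\tau(z)|+|\partial_\tau K_\tau(z)|\le C_0e^{-|z|},\qquad\text{and, if }p\ge2,\quad\mathbb E\tilde K_\tau(z)^2\le C_0e^{-|z|}.\tag{8}$$

For $p=1$ this follows from $K_\tau(z)=\mathbb EK(z+\tau\xi)$. For $p\ge2$, some $j$ has $v_j\cdot z\le-|z|/r$. When $|z|>r$, the product therefore vanishes unless a standard Gaussian exceeds $|z|/r-1$. The product and its $\tau$-derivative grow only polynomially in $|z|$ and the noise, so (8) follows.

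Set $\lambda=k/\beta^2$, let $P_E$ be the projection onto $E$, and define
$$G_\tau(x)=\frac{\lambda^r}V\sum_E\int_{D_E}y_E(t)\,K_\tau\big(\lambda(P_Ex-t)\big)\,dt.$$
Extending each integral to all of $E$ changes this by at most $C_0\sum|\hat y_n|\int_{|z|>\lambda}e^{-|z|}dz$, which is at most $\beta$ for large $k$. The extended expression is
$$G_\tau^\infty(x)=\operatorname{Re}\sum_n\hat y_n\,V^{-1}\hat K_\tau(\omega_n/\lambda)\,e^{i\omega_n\cdot x}.$$
Since $|\omega_n/\lambda|\le\pi\beta$, we have $|V^{-1}\hat K_0(\omega_n/\lambda)-1|\le C_0\beta$. By (8), $|\partial_\tau\hat K_\tau|\le C_0$. Hence (6) shows that, for every measurable $\tau:\Omega\to[0,\beta]$,

$$\|G_{\tau(\cdot)}(\cdot)-y\|\ \le\ \beta+\|G_0^\infty-y\|+\int_0^\beta\|\partial_\tau G_\tau^\infty\|\,d\tau\ \le\ C_0\beta.\tag{9}$$

**Step 3: Sampling.** We use Maurey's sampling argument, as in [15]. Let
$$N=\Big\lceil\frac{\lambda^rS^2}{V\beta^2}\Big\rceil\le Ck^d,\qquad\alpha=\frac{\lambda^rS}{VN}.$$
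For large $k$, we have $\beta^2/(2S)\le\alpha\le\beta^2/S$.

Make $N$ independent draws of a pair $(E,t)$, with $t\in D_E$, from the density $|y_E(t)|/S$. Its total mass is at most one by (7), and with the leftover probability a draw contributes nothing. A drawn pair contributes the block
$$\alpha\operatorname{sign}(y_E(t))\,K\big(\lambda(P_Ex-t)\big).$$
Implement it by multiplying every ReLU argument by $B$ and using output weight $\pm\alpha/B^p$, times $1,-2,1$ when $p=1$. Here
$$B=\alpha^{1/(p+1)}\asymp k^{-\gamma/(p+1)}\quad(p\ge2),\qquad B=(\alpha/\lambda)^{1/2}\asymp k^{-(d+1)/4}\quad(p=1).$$
Set the output bias to zero. The width is at most $3N$.

At input $x$, the perturbation acts on $K$ with $\tau(x)=s\rho(x)/B$. If the constant $c$ in the theorem is small, then $\tau(x)\le\beta$ and $s\le\beta$. The output, averaged over draws and noise, is $G_{\tau(x)}(x)$, so (9) bounds the bias.

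For $p\ge2$, the perturbed output weight has second moment at most $2B^2$. By (8), each block has expected squared norm at most $C_0\alpha^2\lambda^{-r}$. The total variance of the blocks is therefore at most
$$C_0N\alpha^2\lambda^{-r}\le C_0\alpha S\le C_0\beta^2.$$

For $p=1$, the same estimate bounds the sampling variance of the noise-averaged blocks. In addition, each ReLU unit has noise variance at most
$$C_0s^2(\alpha^2/B^2+B^2\lambda^2+s^2)\le C_0s^2\alpha\lambda.$$
These terms sum to at most $C_0s^2\lambda^2S\le Cs^2k^{(d+3)/2}\le\beta^2$.

In both cases the output bias adds $s^2\le\beta^2$. The risk averaged over draws is at most $C_0\beta^2$, so some draw achieves this bound. ∎

## C Proof of Theorem 2(a): The Quantization Floor

In this section $h_\ell$ denotes the perturbed activations. For fixed $x$, they form the Markov chain

$$h_\ell=\sigma\big(W_\ell\bar h_{\ell-1}+s|\bar h_{\ell-1}|\,\xi_\ell\big),\tag{10}$$

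with independent standard Gaussian vectors $\xi_\ell$. The output has the same form without $\sigma$. Our first lemma is a case of Nazarov's inequality [16], and we include its short proof.

**Lemma 3.** *Let $\Lambda=\sqrt{2\log m}+2$. For $\mu\in\mathbb R^m$ and $\tau,t>0$,*
$$\mathbb P\big(0<|\sigma(\mu+\tau\xi)|\le t\tau\big)\le t\Lambda.$$

*Proof.* Take $\tau=1$. The event forces $\max_i(\mu_i+\xi_i)\in(0,t]$. The density of this maximum at $u$ is
$$\sum_i\varphi(u-\mu_i)\prod_{j\ne i}\Phi(u-\mu_j).$$
Put $H=\sqrt{2\log m}$. The terms with $u-\mu_i>H$ sum to at most $m\varphi(H)\le1$. In the other terms, $\varphi\le(H+1)(1-\Phi)$. They therefore sum to at most $H+1$ times the probability that exactly one coordinate exceeds $u$. So the density is at most $H+2$. ∎

The next lemma says that a first-layer neuron cannot be informative about $x$ without being large nearby.

**Lemma 4.** *Let $Z(x)=\sigma(\tilde wx+\tilde b)$, where $(\tilde w,\tilde b)\sim N((w,b),I)$. Let $\mathcal I(x)$ be the Fisher information of the law of $Z(x)$ with respect to $x$. There is an absolute constant $C$ such that, for $x\in[0,1]$ and $\beta\in(0,1)$,*
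$$\mathcal I(x)\le C\beta^{-4}\,\mathbb E\big[Z(x+\beta)^2+Z(x-\beta)^2\big].$$

*Proof.* The preactivation is $X=\rho(\xi-z_0)$, where $\rho=\sqrt{1+x^2}$, $z_0=-(wx+b)/\rho$ and $\xi\sim N(0,1)$. Its score is
$$S=\frac{\xi(w+\rho'\xi)-\rho'}{\rho},$$
and $\mathcal I=\mathbb E\big[\mathbb E[S\mid Z]^2\big]$. Put $z=\max(z_0,1)$ and $D=1+(w+\rho'z)^2$. We first show that

$$\mathcal I\le CDz\varphi(z).\tag{11}$$

If $z_0\le1$, then $z=1$ and $\mathcal I\le\mathbb ES^2\le w^2+2\le CD$.

If $z_0>1$, then, because $\mathbb ES=0$, the atom $Z=0$ contributes
$$\frac{(\mathbb E[S\mathbf 1_{\xi>z}])^2}{\Phi(z)}\le\mathbb E[S^2\mathbf 1_{\xi>z}].$$
Thus $\mathcal I\le2\mathbb E[S^2\mathbf 1_{\xi>z}]$. At $\xi=z+u$ with $u>0$, we have $|S|\le Cz\sqrt D(1+u)^2$, and the density is at most $\varphi(z)e^{-zu}$. Integration gives (11).

Now consider the event $\xi\in[z-\beta/4,\,z-\beta/8]$. Its probability is at least
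$$\tfrac\beta8\,\varphi(z-\beta/8)\ \ge\ c\beta\varphi(z)e^{z\beta/8}\ \ge\ c\beta^2z\varphi(z),$$
and on it $X\ge-\beta/2$. Given $\xi$, the slope $\tilde w$ is $N(w+\rho'\xi,\rho^{-2})$. With conditional probability at least $c$, we therefore have $|\tilde w|\ge|w+\rho'\xi|+2\ge\sqrt D$. One of the values $Z(x\pm\beta)=\sigma(X\pm\beta\tilde w)$ is then at least $\beta\sqrt D/2$.

So the expectation in the lemma is at least $c\beta^4Dz\varphi(z)$, and (11) completes the proof. ∎

**Conclusion.** If $s\ge1$, the output bias alone gives $R_s\ge1\ge Q_{L-2}$. Otherwise the hypothesis forces $k\ge C$, so we may assume that $k$ is large in terms of $\beta:=\varepsilon/7$.

Let $Z(x)=h_1(x)/s$ and $N=c_0\beta^3k$, where $c_0$ is a small absolute constant. The function $\mathbb E|Z(x)|^2$ is an average of convex functions of $x$, so
$$J=\{x\in[0,1]:\ \mathbb E|Z(x)|^2<N^2\}$$
is an interval. Call a period $[j/k,(j+1)/k]$ *quiet* if $x\pm\beta\in J$ for all its points, and *loud* if it is disjoint from $J$. The other periods have total length at most $2\beta+4/k\le3\beta$.

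*Quiet periods.* Fisher information adds over independent neurons. By Lemma 4, that of $Z(x)$ is at most $C\beta^{-4}N^2$. The total variation distance between the laws at two points is at most $\frac12\int\sqrt{\mathcal I}$. Within one period this is at most $\beta$, provided $c_0$ is small. The same bound holds for the laws of the output.

Let $Y$ be the output at the left endpoint of the period, clipped to $[-1,1]$. Clipping does not increase the error, and the clipped loss is at most 4. Hence, throughout the period,
$$\mathbb E(\tilde f(x)-y_k(x))^2\ge\mathbb E(Y-y_k(x))^2-4\beta.$$
The average over the period is at least $Q_1-4\beta\ge Q_{L-2}-4\beta$.

*Loud periods.* The Gaussian Poincaré inequality gives $\operatorname{Var}|Z(x)|\le2$. Since $\mathbb E|Z(x)|^2\ge N^2$, Chebyshev's inequality gives $|h_1|\ge sN/2$ with probability at least $1-\beta$. Put
$$t=\frac\beta{L\Lambda},\qquad M_\ell=\frac{sN}2(st)^{\ell-1}.$$
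Let $T$ be the first $\ell\in\{1,\dots,L-1\}$ with $|h_\ell|<M_\ell$, and let $T=\infty$ if there is none. By (10) and Lemma 3, $\mathbb P(T=\ell,\ h_\ell\ne0)\le\beta/L$ for $\ell\ge2$. So the disjoint events
$$A_\ell=\{T=\ell,\ h_\ell=0\}\quad(2\le\ell\le L-1),\qquad A_\infty=\{T=\infty\}$$
have total probability at least $1-2\beta$.

Let $\nu_\ell$ be the mean output of the chain started from $h_\ell=0$, clipped to $[-1,1]$. It does not depend on $x$. By the Markov property and Jensen's inequality, the conditional risk on $A_\ell$ is at least $(y_k(x)-\nu_\ell)^2$.

On $A_\infty$, given the hidden layers, the output is Gaussian with standard deviation at least
$$sM_{L-1}\ \ge\ \tfrac12N(st)^L\ \ge\ \tfrac12c_0\beta^3(C\beta/4)^L\ \ge\ 2.$$
Here we used $\Lambda\le4\sqrt{\log2m}$ and the hypothesis on $s$, with $C=C(\varepsilon)$ large. The conditional risk is then at least $4\ge\min_\ell(y_k(x)-\nu_\ell)^2$. Altogether,
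$$\mathbb E(\tilde f(x)-y_k(x))^2\ \ge\ (1-2\beta)\min_{2\le\ell\le L-1}(y_k(x)-\nu_\ell)^2.$$
The average over the period is at least $Q_{L-2}-2\beta$.

Summing over quiet and loud periods gives $R_s\ge Q_{L-2}-7\beta$. ∎

## D Proof of Theorem 2(b) and (c): Deep ReLU Constructions

### D.1 Attaining the floor

Let $n=L-2$. If $n=1$, take width one and set all parameters to zero except the output bias $\int_0^1g$. The risk is $Q_1+O(s^2)$.

Suppose $n\ge2$. Choose levels $\nu_1,\dots,\nu_n\in[-1,1]$ and a partition of one period into finitely many intervals, each with a label in $\{1,\dots,n\}$, so that the resulting step function has squared error at most $Q_n+\varepsilon/2$. Repeating it in every period gives a step function $y^*$ with $O(k)$ cells.

The network has two large parameters $B$ and $M$. Each neuron after the first layer carries a label, and $H_{\ell,j}$ denotes the sum of the neurons with label $j$ in layer $\ell$.

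- Layer 1 contains $h^\pm=\sigma(\pm B(x-t))$ for each cell $(t-r,t+r)$.
- Layer 2 contains $\sigma(B^2r-B(h^++h^-))$ for each cell whose label is not 1. The neuron inherits that label.
- Layer $\ell$, for $3\le\ell\le L-1$, contains one neuron for each label except $\ell-1$:
$$h_{\ell,\ell-2}=\sigma\Big(1-M\sum_iH_{\ell-1,i}\Big),$$
$$h_{\ell,j}=\sigma\Big(2H_{\ell-1,j}-1-M\sum_{i\ne j}H_{\ell-1,i}\Big)\qquad(j\ne\ell-2,\ \ell-1).$$
- The output is $\nu_n+\sum_{j<n}(\nu_j-\nu_n)h_{L-1,j}$.

First let $M\to\infty$ with $B$ fixed. For each realization of the noise, induction over layers shows that every activation is eventually constant. In the limit, a neuron in layer $\ell\ge3$ vanishes whenever a neuron of another label is active in layer $\ell-1$. The terms containing $M$ are nonpositive, so the activations are dominated by a polynomial in the absolute noise variables that does not depend on $M$. The risks therefore converge, and it suffices to treat the limiting network.

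Label $j$ is absent from layer $j+1$. Hence, in the limiting network, $h_{j+2,j}$ is at most the absolute value of its perturbed bias, and later neurons of label $j$ are bounded in terms of it and the noise along their own chain. This applies to every neuron in layer $L-1$. For $s\le1$, the output is thus dominated, uniformly in $x$ and $B$, by a random variable with fourth moment at most $C_L$.

Fix $x$ in the interior of a cell with label $j$. For fixed noise, the second-layer preactivations are $B^2(r-|x-t|)+O(B)$. As $B\to\infty$, the neuron of this cell tends to infinity and all others vanish. If $j=1$, they all vanish.

Consider the perturbations of the weights leaving this neuron, of the biases of layer 3, and of all parameters in later layers. There are at most $C_L$ of them. By Chebyshev's inequality, they are all at most $\sqrt s$ in absolute value with probability at least $1-C_Ls$. On this event, for small $s$ and large $B$:

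1. in layers $2,\dots,j$, label $j$ is active and no other label is;
2. layer $j+1$ is zero;
3. in later hidden layers, only label $j$ is active, with value $1+O_L(\sqrt s)$.

The output is then $\nu_j+O_L(\sqrt s)$. Cauchy–Schwarz on the complementary event and the reverse Fatou lemma give
$$\limsup_{B\to\infty}\mathbb E\|\tilde f-y^*\|^2\le C_L\sqrt s.$$
For $s\le c$, choosing first $B$ and then $M$ large gives $R_s\le Q_n+\varepsilon$. ∎

### D.2 Passing below the floor

Fix a small $\beta\in(0,1/3)$. Choose an integer $\lambda\asymp k$, with $\lambda\ge k$, so that the piecewise linear interpolant of $y_k$ at the points $x_j=j/\lambda$ has uniform error at most $\beta$. Put
$$\eta=\lambda^{-3/(2L)},\qquad B_1=\eta,\qquad B_\ell=\eta^{\ell-L}\quad(2\le\ell\le L).$$
For $0\le j\le\lambda$, define
$$h_{1,j}^\pm=\sigma\big(\pm B_1\lambda(x-x_j)\big),\qquad h_{2,j}=\sigma\Big(B_2-\frac{B_2}{B_1}(h_{1,j}^++h_{1,j}^-)\Big),$$
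$$h_{\ell,j}=\sigma\Big(\frac{B_\ell}{B_{\ell-1}}h_{\ell-1,j}-\beta B_\ell\Big)\quad(3\le\ell<L),\qquad f=\sum_j\frac{y_k(x_j)}{B_{L-1}}\,h_{L-1,j}.$$

Fix $x$ and use the representation (10). Suppose that all its Gaussian coordinates, including that of the output, are at most $H=A\sqrt{\log\lambda}$ in absolute value, and that $sH\le\beta\eta/5$. We claim that the noise in layer $\ell$ is at most $\beta B_\ell$.

This is clear for $\ell=1$. Next, $|\bar h_1|\le5B_1\lambda^{3/2}=5B_2/\eta$, which gives the claim for $\ell=2$. Consequently $h_{2,j}/B_2$ is within $3\beta$ of the hat function $\sigma(1-\lambda|x-x_j|)$, and it vanishes when $\lambda|x-x_j|\ge2$. At most four of these normalized values are nonzero, and each is at most 2.

In each later layer, these two properties give $|\bar h_{\ell-1}|\le5B_{\ell-1}=5B_\ell/\eta$, and hence the claim. In a hidden layer, each normalized value then decreases by an amount in $[0,2\beta]$, so both properties persist. Since $B_L=1$, the output error is $O_L(\beta)$.

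The assumption on the Gaussian coordinates fails with probability $O_L(\lambda^{1-A^2/2})$. For $s\le1$ the output has fourth moment at most $\lambda^{O_L(1)}$, because all widths and weights are polynomial in $\lambda$. By Cauchy–Schwarz, failure contributes at most $\beta^2$ to the risk when $A=A(L,\beta)$ is large.

Thus $R_s=O_L(\beta^2)$ whenever $s\le\beta\eta/(5H)$. Taking $\beta$ small in terms of $L$ and $\varepsilon$ proves (c). ∎
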